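# Optimal Dimension Reduction Preserving a Nearly Linear Function of the 1-Norm on a Bounded Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take $N$ points whose 1-norm distances lie between $1$ and $\Delta$. We determine how many coordinates are needed to reproduce, in the 1-norm and with relative error $\epsilon$, a concave function of these distances that stays within relative error $\delta$ of the identity. The answer is $\Theta(\Delta\ln N/(\delta\epsilon^2))$, provided $32\le\Delta\le\exp(c\sqrt{\ln N})$ and $N^{-c}\le\epsilon\le\delta\le c$ for a small universal constant $c$. In this range the optimal dimension for distortion $1+\epsilon$ is therefore $\Theta(\Delta\epsilon^{-3}\ln N)$. The lower bound allows nonlinear maps that depend on the points. For any fixed distortion, and any target metric that sums an increasing subadditive function of each coordinate difference, we show that $\Delta\ln N$ coordinates remain necessary up to a power of $\ln(\Delta\ln N)$, provided $\Delta$ and $\ln N$ both exceed such a power.

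**MSC:** 46B85, 46B09, 60G15.

**Keywords:** dimension reduction, embeddings of finite metric spaces, metric preserving function, aspect ratio, hyperplane arrangements.

## 1. Introduction

By the Johnson-Lindenstrauss lemma [10], any $N$ Euclidean points can be placed in $O(\epsilon^{-2}\ln N)$ dimensions with distortion $1+\epsilon$. Larsen and Nelson [12] and Alon and Klartag [1] show that this is optimal unless $\epsilon$ is polynomially small in $N$. Other norms behave differently. Naor and Ren [15] rule out logarithmic dimension for the $p$-norm with $p>2$. For the 1-norm, Brinkman and Charikar [4] and Lee and Naor [14] show that distortion $\alpha$ can require $N^{\Omega(1/\alpha^2)}$ dimensions.

Two relaxations bring the 1-norm back to logarithmic dimension. The first preserves a function of the distance. Building on the Cauchy projections of Indyk [9], Casey [5] gives $\mathbb R^k$ a metric of the form $\frac1k\sum_i\xi(|u_i-v_i|)$. He shows that $O(\epsilon^{-2}\ln N)$ coordinates reproduce $\mu(\|x-y\|_1)$ for pairs that are not too close. His $\mu$ is far from linear: it grows like $\sqrt\lambda$ near $0$ and like $\ln\lambda$ near infinity.

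The second relaxation keeps the distance but confines it to a range $[1,\Delta]$. This is the approach of Kushilevitz, Ostrovsky, and Rabani [11, 18] to nearest neighbor search and clustering, extended to other norms by Bartal and Gottlieb [3]. The dimension is then $\ln N$ times a factor depending on $\Delta$ and $\epsilon$.

We ask what it costs to straighten the function $\mu$ over a given range. Say a finite set $P\subset\mathbb R^D$ has *range* $\Delta$ if its nonzero 1-norm distances lie in $[1,\Delta]$; the ambient dimension $D$ is arbitrary. Call $\mu$ *$\delta$-linear* if it is concave and increasing, $\mu(0)=0$, and
$$(1-\delta)\lambda\le\mu(\lambda)\le\lambda\qquad\text{for }\lambda\in[1,\Delta].$$
We seek a map $f:P\to\mathbb R^k$ with
$$(1-\epsilon)\mu(\|x-y\|_1)\le\|f(x)-f(y)\|_1\le(1+\epsilon)\mu(\|x-y\|_1)\qquad\text{for all }x,y\in P.\tag{$\diamond$}$$
Let $k(N,\Delta,\delta,\epsilon)$ be the least $k$ such that every set of at most $N$ points with range $\Delta$ admits a $\delta$-linear $\mu$ and a map $f$ satisfying $(\diamond)$. Both $\mu$ and $f$ may depend on the set.

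**Theorem 1.1.** *There is a universal $c>0$ such that, whenever*
$$32\le\Delta\le\exp(c\sqrt{\ln N})\qquad\text{and}\qquad N^{-c}\le\epsilon\le\delta\le c,\tag{1.1}$$
*we have, with universal implied constants,*
$$k(N,\Delta,\delta,\epsilon)=\Theta\left(\frac{\Delta\ln N}{\delta\,\epsilon^2}\right).$$
*For such $\Delta$ and $\epsilon$, the least dimension in which all $N$-point sets of range $\Delta$ embed with distortion $1+\epsilon$, for the 1-norm, is $\Theta(\Delta\epsilon^{-3}\ln N)$.*

So the price of a linear $\mu$ is a factor $\Delta/\epsilon$ over the Johnson-Lindenstrauss dimension. Even when all distances are within a factor $32$ of each other, the exponent of $1/\epsilon$ is 3 rather than 2.

The upper bound is the parity sketch of [11, 18] with its parameters tuned, and the new part is the lower bound. The closest earlier lower bounds we know are of two kinds. For sets of constant range, Lee and Moharrami [13] show that a star needs $\Omega(\ln N/(\epsilon^2\ln(1/\epsilon)))$ dimensions. For growing range, the recursive graphs of [4, 14] need $\Delta^{\Omega(1/\alpha^2)}$ dimensions, and those of Andoni, Charikar, Neiman, and Nguyen [2] need $\Delta^{1-O(1/\ln(1/\epsilon))}$. These graphs have only polynomially many points in $\Delta$, so they give no separate factor $\ln N$. Some restriction like (1.1) is unavoidable, as $O(N/\epsilon^2)$ dimensions always suffice [16].

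One might hope to escape the factor $\Delta$ by accepting a large distortion, or by changing the target metric as in [5]. Call $\rho$ *coordinatewise* if
$$\rho(u,v)=\sum_{i=1}^k\xi_i(|u_i-v_i|)$$
with each $\xi_i$ nondecreasing, subadditive, and zero at $0$. Theorem 3.4 shows that for every fixed distortion and every coordinatewise metric, some set of range $\Delta$ still needs
$$k\ge\frac{\Delta\ln N}{\ln^{O(1)}(\Delta\ln N)},$$
provided $\Delta$ and $\ln N$ both exceed a fixed power of $\ln(\Delta\ln N)$. The exponent of $\Delta$ thus does not decay with the distortion.

We have not removed the logarithmic loss in this second bound, and our sharp bound is proved only for the 1-norm on the target. We expect the latter restriction to be unnecessary.

**Conjecture 1.2.** The lower bound of Theorem 1.1 holds for every coordinatewise metric on $\mathbb R^k$.

## 2. Overview of the Proof

The upper bound uses $k$ random bits. Two points at the smallest distance differ in about $\delta k/\Delta$ of them, and accuracy requires this number to be at least $\epsilon^{-2}\ln N$. We build a point set on which every map faces the same constraint. It has three layers, one for each factor in the answer.

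Throughout, $|\cdot|$ is the Euclidean norm, $X$ is a standard Gaussian vector, and $f_J$ is the restriction of $f$ to a set $J$ of coordinates. For the lower bound of Theorem 1.1 we divide all distances by 4, replacing $\mu(\lambda)$ by $\mu(4\lambda)/4$, so that the range becomes $[1/4,\Delta/4]$.

**Packets.** A *packet* is a finite set $\mathcal B$ with mutual distances at least $1/4$, containing $0$ and a vector $\mathbf e$ with $\|\mathbf e\|_1=1$, such that $0\le p\le\mathbf e$ coordinatewise for all $p\in\mathcal B$. Lemma 5.1 gives a packet that needs order $\epsilon^{-2}\ln N$ coordinates. It needs them even when any number of further coordinates are free, as long as those carry only a small share of its length.

**Walls.** Given $M\ge2$ and $\kappa\in(0,1/2]$, choose unit vectors $g_1,\dots,g_M\in\mathbb R^m$ with
$$|\langle g_j,g_l\rangle|\le\kappa\quad(j\ne l),\qquad m=\lceil6\kappa^{-2}\ln M\rceil.\tag{2.1}$$
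Normalized random sign vectors will do, by Hoeffding's inequality. The hyperplanes $g_j^\perp$ are the *walls*. For $x$ off the walls, let $z(x)\in\{0,1\}^M$ record which $\langle g_j,x\rangle$ are positive. The set $Z$ of these vectors indexes the cells of the arrangement, so $|Z|\le(M+1)^m$. After changing the signs of some $g_j$, both constant vectors lie in $Z$. An *edge* across wall $j$ is a pair in $Z$ differing only in place $j$.

**Legs.** Take $\kappa=1/2$ and put a copy of $\mathcal B$ in every edge. That is, a *leg* consists of the points
$$(z_1\mathbf e,\dots,z_{j-1}\mathbf e,\ p,\ z_{j+1}\mathbf e,\dots,z_M\mathbf e),$$
where $z$ belongs to an edge across wall $j$ and $p\in\mathcal B$. A leg contains an isometric copy of $Z$, and it lies coordinatewise between $0$ and its *tip* $(\mathbf e,\dots,\mathbf e)$.

The point set $P$ consists of $Q$ legs on disjoint sets of coordinates, sharing the origin, together with the sums $t_a+t_b$ of any two distinct tips. As $P\subset\mathcal B^{MQ}$, its distances lie in $[1/4,4M]$, and
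$$|P|\le Q^2+QM(M+1)^m|\mathcal B|.\tag{2.2}$$

When $\epsilon\le\delta$, a map satisfying $(\diamond)$ also satisfies
$$(1-2\delta)\|x-y\|_1\le\|f(x)-f(y)\|_1\le(1+\delta)\|x-y\|_1.\tag{2.3}$$
The squares $0,t_a,t_a+t_b,t_b$ then force different legs onto nearly disjoint coordinates, as long as $Q$ is a small multiple of $1/\delta$. So one leg is carried by $k/Q$ coordinates. Within that leg, a useful coordinate follows a single wall, so one edge is carried by $2k/(QM)$ coordinates. The packet in that edge gives the lower bound.

For big distortion this rigidity is lost, since the packets can all share a few extra coordinates. We use instead a product of many arrangements. After smoothing the map, we show that a useful coordinate is still correlated with some wall. If $k$ is small, these walls are rare, and we can cross them while crossing few others.

We assemble the theorems in the next section. Sections 4, 5, and 6 prove the lemmas, and Appendix A collects the Gaussian facts they use.

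## 3. Finishing the Proof

We start with the parity sketch of [11], in a form suited to real coordinates. It is used in both the upper and the lower bound.

**Lemma 3.1.** *For finite $P\subset\mathbb R^D$ and $R>0$, there is a random $b:P\to\{0,1\}$ with*
$$\Pr\{b(x)\ne b(y)\}=\tfrac12\big(1-e^{-\|x-y\|_1/R}\big).$$

*Proof.* On each coordinate axis, place an independent Poisson process of rate $1/(2R)$ in a bounded interval containing the coordinates of $P$. Let $b(x)$ be the parity of the total number of Poisson points lying below the corresponding coordinates of $x$. The number of Poisson points separating $x$ from $y$ is Poisson with mean $\|x-y\|_1/(2R)$, which is odd with the stated probability. ∎

**Theorem 3.2 (Upper Bound).** *For $N\ge2$, $\Delta\ge1$, and $\epsilon,\delta\in(0,1)$,*
$$k(N,\Delta,\delta,\epsilon)\le\left\lceil\frac{36\,\Delta\ln N}{\delta\epsilon^2}\right\rceil.$$

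*Proof.* Put $R=\Delta/\delta$ and $\mu(\lambda)=R(1-e^{-\lambda/R})$. On $[0,\Delta]$ this function lies between $(1-\delta/2)\lambda$ and $\lambda$. Let $f=(2R/k)(b_1,\dots,b_k)$ with independent bits from Lemma 3.1, so that $\mathbb E\|f(x)-f(y)\|_1=\mu(\|x-y\|_1)$. Each bit separates a given pair with probability at least $1/(4R)$. By Chernoff's bound, that pair violates $(\diamond)$ with probability at most $2\exp(-\epsilon^2k/(12R))\le2N^{-3}$. A union bound finishes the proof. ∎

**Theorem 3.3 (Small Distortion Regime).** *Under (1.1), there is a set of at most $N$ points with range $\Delta$ for which $(\diamond)$, with any $\delta$-linear $\mu$, requires $k=\Omega(\Delta\ln N/(\delta\epsilon^2))$.*

*Proof.* Take the universal constant $\theta$ from Lemma 5.1, and set
$$\eta=(\theta/1000)^4,\qquad M=\lfloor\Delta/16\rfloor,\qquad Q=\lfloor\eta/(32\delta)\rfloor,\qquad n=\lfloor\sqrt N\rfloor.$$
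If $c$ is small enough, then $Q\ge1$, $\delta\le\theta/4$, and Lemma 5.1 applies to $n$ and $\epsilon$. Build $P$ from the packet it provides. By (2.2) and (1.1),
$$|P|\le N^{2c}+N^c\exp(O(\ln^2\Delta))(2\sqrt N+2)\le N.$$

Let $f$ and $\mu$ satisfy $(\diamond)$. By Lemma 4.2, there are a leg and a set $I$ of at most $k/Q$ coordinates such that $f_I$ preserves distances in that leg up to additive error $\eta M$. By (2.3), $f_I$ sends each edge to a pair at distance at most $1+\eta$. Lemma 4.3 now gives an edge $\{z^-,z^+\}$ and a set $S\subset I$ with
$$|S|\le\frac{2k}{QM}\qquad\text{and}\qquad\|f_S(z^+)-f_S(z^-)\|_1\ge1-\theta.$$
The coordinates outside $S$ contribute at most $\theta+\delta$ to this edge. By Lemma 4.1, every point $p$ of its packet satisfies
$$\|f_{S^c}(p)-f_{S^c}(z^-)\|_1\le\theta+4\delta\le2\theta.$$

By concavity, the difference quotients of $\mu$ on $[1/4,1]$ are at most $4\mu(1/4)\le1$ and at least $\mu(2)-\mu(1)\ge1/2$. So Lemma 5.1 applies to $f-f(z^-)$ on this packet, giving $|S|>\theta^2\epsilon^{-2}\ln n$. Hence $k>\frac12\theta^2QM\epsilon^{-2}\ln n$, as required. ∎

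Theorem 1.1 follows. For its last sentence, use Theorem 3.3 with $\delta=\epsilon$ and $\mu$ the identity, and Theorem 3.2 with both tolerances equal to $\epsilon/4$.

**Theorem 3.4 (Big Distortion Regime).** *There is a universal $C_0$ with the following property. Let $\alpha\ge1$, $\Delta\ge3$, $N\ge3$, and $K=\lceil C_0\alpha\ln(\Delta\ln N)\rceil$, and suppose $\min\{\Delta,\ln N\}\ge K^{80}$. Then there is a set $P$ of at most $N$ points with range $\Delta$ such that any coordinatewise $\rho$ and any $\psi:P\to\mathbb R^k$ with*
$$\|x-y\|_1/\alpha\le\rho(\psi(x),\psi(y))\le\|x-y\|_1\qquad\text{for all }x,y\in P$$
*must have $k\ge\Delta\ln N/K^{104}$.*

*Remark 3.5.* The powers of $K$ were chosen for ease of checking. The use of medians below is standard for average distortion embeddings into the line [20].

*Proof.* Let $M=\lfloor\Delta\rfloor$, $r=\lfloor\ln N/K^{78}\rfloor$, and $\kappa=K^{-38}$, so that $m\le K^{77}$ in (2.1). For $x=(x_1,\dots,x_r)\in(\mathbb R^m)^r$, write
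$$z(x)=(z(x_1),\dots,z(x_r))\in Z^r,\qquad d(x,y)=\frac{\|z(x)-z(y)\|_1}{rM}.\tag{3.1}$$
Let $P$ be a maximal subset of $r^{-1}Z^r$ with mutual distances at least 1. It has range $\Delta$ and at most $(M+1)^{mr}\le N$ points. Choose $p(x)\in P$ within distance 1 of $z(x)/r$, depending only on $z(x)$.

Let $U_i=\psi_i(p(X))$, let $t_i$ be a median of $U_i$, and put $h_i(u)=\operatorname{sign}(u-t_i)\,\xi_i(|u-t_i|)$. Monotonicity and subadditivity give $|h_i(u)-h_i(v)|\le2\xi_i(|u-v|)$. Since $0$ is a median of $h_i(U_i)$, an independent copy $U_i'$ satisfies
$$\mathbb E|h_i(U_i)-h_i(U_i')|\ge\mathbb E|h_i(U_i)|\ge\tfrac12\mathbb E\,\xi_i(|U_i-U_i'|).$$

Define $f_i(x)=h_i(\psi_i(p(x)))/(4M)$. Then $\|f(x)-f(y)\|_1\le d(x,y)+1/M$. Independent standard Gaussians $X,X'$ have $\mathbb E\,d(X,X')=1/2$, so
$$\mathbb E\|f(X)-f(X')\|_1\ge\frac{M/2-2}{8M\alpha}\ge\frac1{32\alpha}\ge\frac6K.$$
Lemma 6.1 gives $k>rM/K^{25}\ge\Delta\ln N/K^{104}$. ∎

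## 4. Legs and Walls

In the first two lemmas, $P$ is the set from Section 2 and $f$ satisfies (2.3). We may assume $f(0)=0$.

**Lemma 4.1 (Points in Between).** *If $u,p,v\in P$ satisfy $\|u-p\|_1+\|p-v\|_1=\|u-v\|_1$, then for any set $J$ of coordinates,*
$$\|f_J(p)-f_J(u)\|_1\le\|f_J(v)-f_J(u)\|_1+3\delta\|u-v\|_1.$$

*Proof.* The numbers $|f_i(p)-f_i(u)|+|f_i(v)-f_i(p)|-|f_i(v)-f_i(u)|$ are nonnegative, and by (2.3) their total is at most $3\delta\|u-v\|_1$. Sum over $i\in J$. ∎

**Lemma 4.2 (One Leg).** *There are a leg and a set $I$ with $|I|\le k/Q$ such that all $x,y$ in that leg satisfy*
$$\big|\,\|f_I(x)-f_I(y)\|_1-\|x-y\|_1\big|\le32Q\delta M.$$

*Proof.* For a real function $h$ on the corners of a square, let $\operatorname{exc}(h)$ be the sum of its absolute differences over the four sides, minus the sum over the two diagonals. This is the integral over $\lambda$ of the excess of the indicator of $\{h>\lambda\}$. A set of one or three corners has excess 1, a pair of opposite corners has excess 4, and a pair of adjacent corners has excess 0.

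The sets $\{h>\lambda\}$ are nested, so at most one pair of corners occurs among them. An adjacent pair cuts only one of the two sides at a given corner. So at each corner, there is a side cut only by level sets of excess at least 1. The difference of $h$ along that side is at most $\operatorname{exc}(h)$.

Apply this at the corner $0$ of the square $0,t_a,t_a+t_b,t_b$. By (2.3),
$$\sum_i\min\{|f_i(t_a)|,|f_i(t_b)|\}\le4M(1+\delta)-4M(1-2\delta)=12\delta M.$$
Assign each coordinate $i$ to a leg $a$ maximizing $|f_i(t_a)|$. Some leg $a$ receives a set $I$ of at most $k/Q$ coordinates, and summing the last display over $b\ne a$ gives $\|f_{I^c}(t_a)\|_1\le12Q\delta M$. By Lemma 4.1, $\|f_{I^c}(x)\|_1\le15Q\delta M$ throughout the leg. Dropping $I^c$ therefore changes a distance by at most $30Q\delta M$, while $f$ itself errs by at most $2\delta M$. ∎

The next lemma shows that efficient cuts are close to half-spaces. This theme appears in Cheeger and Kleiner [6] and in Friedgut, Kalai, and Naor [8]. As in the "$2/\pi$ theorem" (see [17]), we detect half-spaces through the first Hermite coefficients.

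**Lemma 4.3 (One Edge).** *Let $\kappa=1/2$, $\theta\in(0,1]$, and $\eta=(\theta/1000)^4$. Suppose $\psi:Z\to\mathbb R^{k'}$ preserves all 1-norm distances up to additive error $\eta M$, and sends each edge to a pair at distance at most $1+\eta$. Then there are an edge $\{z^-,z^+\}$ and a set $S$ with*
$$|S|\le2k'/M\qquad\text{and}\qquad\|\psi_S(z^+)-\psi_S(z^-)\|_1\ge1-\theta.$$

*Proof.* Put $\gamma=\theta/1000$, so $\eta=\gamma^4$. For a coordinate $i$ and a level $\lambda$, the *level function* $\phi$ equals $1$ where $\psi_i>\lambda$ and $-1$ elsewhere. We write $\phi(x)$ for $\phi(z(x))$. Let $\nu$ be $1/M$ times Lebesgue measure on those pairs $(i,\lambda)$ for which $\phi$ is not constant. Then
$$\frac1M\|\psi(z)-\psi(z')\|_1=\int\mathbf 1\{\phi(z)\ne\phi(z')\}\,d\nu.\tag{4.1}$$

*The linear parts are large.* Let $W_l(\phi)$ be the Hermite weights of (A.2), and $w_l=\int W_l(\phi)\,d\nu$. Average (4.1) over Gaussian pairs with correlation $u\in[0,1]$. By (A.1) and (A.2),
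$$\Big|\sum_{l\ge1}w_l(1-u^l)-\frac2\pi\arccos u\Big|\le2\eta.$$
The case $u=0$ gives $\sum_{l\ge1}w_l\le2$. Subtracting the general case from it gives
$$\sum_{l\ge1}w_lu^l\ge\frac2\pi\arcsin u-4\eta.$$
With $u=\gamma^2$, we find $w_1\ge2/\pi-6\gamma^2$. So the vectors $a(\phi)=\sqrt{\pi/2}\,\mathbb E[\phi(X)X]$ satisfy
$$\int|a|^2\,d\nu\ge1-10\gamma^2.\tag{4.2}$$
Also $|a|\le1$, because $\mathbb E|\langle X,v\rangle|=\sqrt{2/\pi}$ for unit $v$.

*The boundaries are small.* A standard Gaussian point on wall $j$ almost surely lies on no other wall, so it determines a random edge $\{z_j^-,z_j^+\}$. Let $A_j(\phi)$ be the probability that $\phi$ differs at its two ends, and $A=\sum_jA_j$. By (A.3),
$$a=\sum_j\sigma_jg_j\quad\text{with }|\sigma_j|\le A_j,\qquad\text{so}\qquad|a|^2\le|a|\le A.\tag{4.3}$$
The hypothesis on edges and (4.1) give $\int A\,d\nu\le1+\eta$, whence $\int(A-|a|^2)\,d\nu\le11\gamma^2$.

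Call $\phi$ *straight* if $|a|^2>(1-\gamma)A$. The other level functions contribute at most $11\gamma$ to $\int A\,d\nu$. By (4.2) and (4.3),
$$\int_{\text{straight}}A\,d\nu\ge1-21\gamma.\tag{4.4}$$

*A straight function follows one wall.* If $\phi$ is straight, (4.3) gives both $|a|>1-\gamma$ and $|a|>(1-\gamma)A$. Let $v=a/|a|$, and choose $j$ to maximize $|\langle g_j,v\rangle|$. Then
$$(1-\gamma)A<|a|\le\sum_lA_l|\langle g_l,v\rangle|,$$
so $|\langle g_j,v\rangle|>1-\gamma$. For $l\ne j$, we have $\langle g_j,v\rangle^2+\langle g_l,v\rangle^2\le3/2$, and so $|\langle g_l,v\rangle|\le\sqrt3/2<7/8$. The last display now yields
$$A_j\ge(1-8\gamma)A.\tag{4.5}$$

*Each coordinate follows one wall.* Choose the sign of $U=\pm\langle g_j,X\rangle$ so that $\mathbb E[\phi(X)U]>(1-2\gamma)\mathbb E|U|$. Then $\mathbb E[|U|\,\mathbf 1\{\phi(X)\ne\operatorname{sign}U\}]<\gamma$. Splitting at $|U|=\sqrt\gamma$ gives
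$$\Pr\{\phi(X)\ne\operatorname{sign}U\}\le2\sqrt\gamma.$$
Two straight level functions of the same coordinate are ordered, say $\phi\le\phi'$. If they followed different walls, their variables $U,U'$ would have correlation at most $1/2$, so $\Pr\{U>0>U'\}\ge1/6$ by (A.1). On that event, $\phi\ne\operatorname{sign}U$ or $\phi'\ne\operatorname{sign}U'$. This is impossible, as $4\sqrt\gamma<1/6$.

*Choosing the edge.* Let $S_j$ be the set of coordinates having a straight level function that follows wall $j$. These sets are disjoint. Choose $j$ uniformly and put $Y=\|\psi_{S_j}(z_j^+)-\psi_{S_j}(z_j^-)\|_1$. Then $Y\le1+\eta$, while (4.4) and (4.5) give $\mathbb EY\ge1-29\gamma$. By Markov's inequality,
$$\Pr\{Y<1-\theta\}\le30\gamma/\theta<\tfrac12\qquad\text{and}\qquad\Pr\{|S_j|>2k'/M\}\le\tfrac12.$$
Some outcome avoids both events. ∎

## 5. Packets

We use an encoding argument of the kind introduced for the 2-norm by Larsen and Nelson [12]. Alon and Klartag [1] use random rounding to avoid losing a factor $\ln(1/\epsilon)$, and we do the same. Here we must also encode a part of the map whose dimension is unbounded.

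**Lemma 5.1.** *There is a universal $\theta\in(0,1)$ such that, for $n\ge1/\theta$ and $n^{-1/5}\le\epsilon\le\theta$, some packet $\mathcal B$ of $2n+2$ points has the following property. Let $\mu:[1/4,1]\to[0,1]$ have all difference quotients in $[1/2,1]$. Let $f=(f',f'')$ satisfy $(\diamond)$ on $\mathcal B$, with $f(0)=0$ and $\|f''(p)\|_1\le2\theta$ for all $p\in\mathcal B$. Then $f'$ has more than $\theta^2\epsilon^{-2}\ln n$ coordinates.*

*Proof.* We construct many packets with distinguishable distances, and show that those lacking the property have too few possible descriptions.

*Many packets.* Put $L=\lfloor(\ln n)/5\rfloor$, $B=\lfloor(3200\epsilon)^{-2}\rfloor$, and $H=4LB$. Greedy selection and Hoeffding's inequality give a code $\mathcal C\subset\{0,1\}^H$ with mutual distances at least $H/4$ and $|\mathcal C|\ge e^{H/8}$.

For distinct $v,v'\in\mathcal C$ and uniform $u\in\{0,1\}^H$, the difference $\|u-v\|_1-\|u-v'\|_1$ is a sum of at least $LB$ independent signs. Split them into $L$ groups of at least $B$. By the Paley-Zygmund inequality, each group sums to at least $\sqrt B/2$ with probability at least $3/32>e^{-5/2}$. So
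$$\|u-v\|_1-\|u-v'\|_1\ge L\sqrt B/2\tag{5.1}$$
with probability at least $n^{-1/2}$. Since $4^He^{-\sqrt n}<1$, we can fix $u_1,\dots,u_n$ such that every pair $v\ne v'$ in $\mathcal C$ satisfies (5.1) for some $u_i$.

For each $(v_1,\dots,v_n)\in\mathcal C^n$, form a packet as follows. Scale the $2n$ vectors $u_i,v_j$ by $1/(2H)$. Append to them distinct nonconstant rows of a fixed Sylvester-Hadamard matrix, written with entries 0 and 1 and scaled so that the all-ones row has 1-norm $1/2$. Add $0$ and the correspondingly scaled all-ones vector $\mathbf e$. The appended parts alone make all distances at least $1/4$.

The distance between the points made from $u_i$ and $v_j$ is $1/4+\|u_i-v_j\|_1/(2H)$. By (5.1), two different choices of $(v_1,\dots,v_n)$ disagree on one of these $n^2$ distances by at least
$$1/(16\sqrt B)\ge200\epsilon.\tag{5.2}$$
The number of choices is at least $e^{nH/8}\ge\exp(c_1n\epsilon^{-2}\ln n)$. Here $c_1>0$ is universal, and does not depend on $\theta$ once $\theta$ is small.

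*Short descriptions.* Suppose one of these packets lacks the stated property, as witnessed by $\mu$ and $f$. Pad $f'$ with zeros to $s=\lceil\theta^2\epsilon^{-2}\ln n\rceil$ coordinates. We record three things.

First, let $\tau=\theta/(2s)$ and $q_i(p)=\lfloor f_i'(p)/\tau+T_i\rfloor$, with $T_i$ independent and uniform on $[0,1]$. The variable $|q_i(p)-q_i(p')|$ takes at most two consecutive integer values and has mean $|f'_i(p)-f'_i(p')|/\tau$. By Hoeffding's inequality, $\tau\|q(p)-q(p')\|_1$ is within $\epsilon$ of $\|f'(p)-f'(p')\|_1$, except with probability $2n^{-8}$. As $\|f'(p)\|_1\le2$, we have $\|q(p)\|_1\le5s/\theta$. So $q(p)$ has at most $(12e/\theta)^s$ possible values.

Second, apply Lemma 3.1 to the points $f''(p)$ with $R=4\theta$, drawing $s$ independent bits. For a given pair, the fraction of differing bits is within $2\epsilon/\theta$ of its mean, except with probability $2n^{-8}$. That mean is a function of $\|f''(p)-f''(p')\|_1\in[0,4\theta]$ with slope at least $1/(8e\theta)$.

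Fix the random choices so that both estimates hold for all $n^2$ relevant pairs. Record $q(p)$ and the bits for the $2n$ points other than $0$ and $\mathbf e$.

Third, record the values of $\mu$ at the points $1/4+j\epsilon\le1$, rounded down to multiples of $\epsilon$. There are at most $\exp(\epsilon^{-2})$ such tables.

*Counting.* Suppose two packets have the same record. For each relevant pair, their $f'$-distances differ by at most $2\epsilon$, and their $f''$-distances by at most $32e\epsilon<87\epsilon$. Their functions $\mu$ differ by at most $3\epsilon$, and each side errs by at most $\epsilon$ in $(\diamond)$. As the difference quotients of $\mu$ are at least $1/2$, the original distances differ by at most $2(2+87+3+2)\epsilon<200\epsilon$. By (5.2), the two choices of $(v_1,\dots,v_n)$ coincide.

The number of records is at most
$$(66/\theta)^{2ns}\exp(\epsilon^{-2})\le\exp\Big(\big(4\theta^2\ln(66/\theta)+\theta\big)\,n\epsilon^{-2}\ln n\Big).$$
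For small $\theta$ this is less than the number of choices, so some packet has the stated property. ∎

## 6. Products of Arrangements

We keep the notation (3.1). The space $(\mathbb R^m)^r$ has $rM$ walls $\omega$, in $r$ mutually orthogonal *blocks*, with unit normals $g_\omega$. The following lemma is a nonlinear relative of the factorization bounds of Figiel, Johnson, and Schechtman [7] for Euclidean subspaces of $L_1$.

**Lemma 6.1.** *Let $K\ge C_0\ln(rM)$ be an integer, with $C_0$ a large universal constant. Let $M\ge K^{80}$ and $\kappa=K^{-38}$. Suppose $f(x)\in\mathbb R^k$ depends only on $z(x)$, and*
$$\|f(x)-f(y)\|_1\le d(x,y)+\frac1M,\qquad\mathbb E\|f(X)-f(X')\|_1\ge\frac6K,$$
*where $X,X'$ are independent. Then $k>rM/K^{25}$.*

*Proof.* Suppose $k\le rM/K^{25}$. Subtracting a constant, assume $\|f\|_1\le2$. Call a quantity *negligible* if it is at most $C(rM)^Ce^{-K}$ for a universal $C$. For large $C_0$, the negligible terms below are all at most $1/M\le K^{-80}$.

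*Two smoothings.* For $t>0$, let $F_t(w)=\mathbb Ef(w+tX)$. Its coordinates satisfy
$$\nabla F_{t,i}(w)=t^{-1}\mathbb E[f_i(w+tX)X],\qquad|\nabla F_{t,i}|\le2/t.\tag{6.1}$$
By (A.1), $\mathbb E\,d(X,X+X'/K)\le1/K$. So $\mathbb E\|F_{1/K}(X)-f(X)\|_1\le2/K$, and therefore $\mathbb E\|F_{1/K}(X)-F_{1/K}(X')\|_1\ge2/K$. By (A.4), there is a point $x_0$ at which the gradients $a_i=\nabla F_{1/K,i}(x_0)$ satisfy
$$\sum_i|a_i|\ge1/K.\tag{6.2}$$
Put $s=K^{22}/M$, $G=F_s$, and $W=x_0+\sqrt{K^{-2}-s^2}\,X'$. Then $a_i=\mathbb E\nabla G_i(W)$.

*Few walls are near.* Call $\omega$ *near* $w$ if $|\langle g_\omega,w\rangle|\le Ks$, and *far* otherwise. A given wall is near $W$ with probability at most $K^2s=K^{24}/M$.

Put $h=K^{25}$. Any $h$ normals in one block have a Gram matrix with eigenvalues at least $1-h\kappa\ge1/2$. Bounding their joint density, they are all near $W$ with probability at most $(\sqrt2K^{24}/M)^h$. Call $w$ *good* if each block has at most $h$ near walls. Then $W$ is good except with probability $r(\sqrt2e/K)^h$. By (6.1), the exceptional event contributes negligibly to every expectation below.

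For good $w$, the orthogonal projection $\Pi$ onto the span of any family of near normals satisfies
$$|\Pi v|^2\le2\sum_{\omega\text{ in the family}}\langle v,g_\omega\rangle^2.\tag{6.3}$$
In particular, for a wall $\omega$ outside the family,
$$|\Pi g_\omega|\le\kappa\sqrt{2h}\le K^{-25}.\tag{6.4}$$
Write $\Pi_w$ for the projection onto the span of all near normals.

*Gradients lie in that span.* The probability that some far wall separates $w$ from $w+sX$ is at most $2rMe^{-K^2/2}$. Outside this event, $f(w+sX)$ agrees with a function of $\Pi_wX$ alone that is bounded by 2. Such a function is uncorrelated with $X-\Pi_wX$. By (6.1) and the Cauchy-Schwarz inequality,
$$\sum_i|\nabla G_i(w)-\Pi_w\nabla G_i(w)|\quad\text{is negligible.}\tag{6.5}$$

*Resampling bounds the gradients.* Let $V$ be a subspace, and obtain $\tilde X$ from $X$ by resampling its component in $V$. For unit vectors $v_i\in V$, the vector $\tilde X$ is independent of $\langle X,v_i\rangle$, so
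$$\langle\nabla G_i(w),v_i\rangle=s^{-1}\mathbb E\big[(f_i(w+sX)-f_i(w+s\tilde X))\langle X,v_i\rangle\big].$$
The part where $|\langle X,v_i\rangle|>K$ is negligible. Summing over any set of coordinates,
$$\sum_i|\langle\nabla G_i(w),v_i\rangle|\le K^{-21}\big(M\,\mathbb E\,d(w+sX,w+s\tilde X)+1\big)+\text{negligible}.\tag{6.6}$$
Far walls contribute negligibly to this expected distance. Taking $V$ to be the whole space, we get, for good $w$,
$$\sum_i|\nabla G_i(w)|\le2K^4.\tag{6.7}$$

For $a_i\ne0$, write $\hat a_i=a_i/|a_i|$. Call $i$ *light* if $|\langle\hat a_i,g_\omega\rangle|\le K^{-19}$ for every $\omega$, and *heavy* otherwise.

*Light coordinates.* Fix a light $i$. For each block $b$, let $Y_b$ be the sum of $\langle\hat a_i,g_\omega\rangle^2$ over its walls near $W$, or $0$ if there are more than $h$ of them. The $Y_b$ are independent and lie in $[0,K^{-13}]$. The Gram matrix of all the normals has norm at most $1+M\kappa$, so
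$$\mathbb E\sum_bY_b\le\frac{K^{24}}M(1+M\kappa)\le2K^{-14}.$$
Since $e^y\le1+2y$ on $[0,1]$, we get $\mathbb E\exp(K^{13}\sum_bY_b)\le e^{4/K}\le2$. Thus $\sum_bY_b\le K^{-12}$ except with probability $2e^{-K}$.

By (6.3), outside an event of negligible probability, $|\Pi_W\hat a_i|\le\sqrt2K^{-6}$ for all light $i$. Now (6.5) and (6.7) give
$$\sum_{\text{light}}|a_i|=\mathbb E\sum_{\text{light}}\langle\nabla G_i(W),\hat a_i\rangle\le4K^{-2}.\tag{6.8}$$

*Heavy coordinates.* For each heavy $i$, mark a wall $\omega(i)$ with $|\langle\hat a_i,g_{\omega(i)}\rangle|>K^{-19}$. Then
$$K^{-19}\sum_{\text{heavy}}|a_i|\le\mathbb E\sum_{\text{heavy}}|\langle\nabla G_i(W),g_{\omega(i)}\rangle|.\tag{6.9}$$
Fix a good $w$. By (6.4), (6.5), and (6.7), the terms with $\omega(i)$ far sum to at most $2K^{-21}$, up to a negligible error.

For the other terms, let $q(w)$ be the number of marked walls near $w$, and use (6.6) with $V$ the span of their normals. For any other wall $\omega$, (6.4) shows that $\langle g_\omega,X\rangle$ and $\langle g_\omega,\tilde X\rangle$ have correlation at least $1-K^{-50}$. By (A.1), that wall separates $w+sX$ from $w+s\tilde X$ with probability at most $K^{-25}$. There are at most $rK^{25}$ near walls, so up to a negligible error,
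$$M\,\mathbb E\,d(w+sX,w+s\tilde X)\le q(w)/r+1.$$
At most $k$ walls are marked, so $\mathbb Eq(W)\le kK^{24}/M\le r$. The right side of (6.9) is therefore at most $6K^{-21}$, and
$$\sum_{\text{heavy}}|a_i|\le6K^{-2}.$$
With (6.8), this gives $\sum_i|a_i|\le10K^{-2}$, contradicting (6.2). ∎

## Appendix A. Gaussian Identities

**Separation.** If $U,U'$ are jointly Gaussian and standard with correlation $u$, then for every real $t$,
$$\Pr\{t\text{ lies between }U\text{ and }U'\}\le\frac{\arccos u}\pi,\quad\text{with equality at }t=0.\tag{A.1}$$
The equality follows from rotation invariance in the plane. For the inequality, condition on $U-U'$. The independent centered Gaussian $(U+U')/2$ is most likely to fall in an interval of given length when that interval is centered at 0.

**Hermite weights** [17, Chapter 11]. For measurable $\phi:\mathbb R^m\to\{-1,1\}$, there are $W_l(\phi)\ge0$ with $\sum_{l\ge0}W_l(\phi)=1$ such that
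$$\mathbb E\big[\phi(X)\,\phi(uX+\sqrt{1-u^2}X')\big]=\sum_{l\ge0}W_l(\phi)u^l,\qquad W_1(\phi)=|\mathbb E[\phi(X)X]|^2.\tag{A.2}$$

**Integration by parts.** Suppose $\phi$ is constant on the cells of the arrangement. Let $\{z_j^-,z_j^+\}$ be the random edge from Lemma 4.3, with $z_j^+$ on the positive side of wall $j$. Then
$$\mathbb E[\phi(X)X]=\frac1{\sqrt{2\pi}}\sum_j\mathbb E[\phi(z_j^+)-\phi(z_j^-)]\,g_j.\tag{A.3}$$
To see this, note that the Gaussian density $\varphi$ satisfies $x\varphi(x)=-\nabla\varphi(x)$, and apply the divergence theorem on each cell. The restriction of $\varphi$ to a wall is $(2\pi)^{-1/2}$ times the standard Gaussian density on that wall.

**The Maurey-Pisier inequality** [19]. For a smooth real function $F$ with bounded gradient and independent standard Gaussians $X,X'$,
$$\mathbb E|F(X)-F(X')|\le\sqrt{\pi/2}\;\mathbb E|\nabla F(X)|.\tag{A.4}$$
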